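# One Constant for All Weights: Fine-grained Complexity of Differentially Private Weighted Continual Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private continual counting when every time step has its own accuracy requirement and its own sensitivity. For every $T\times T$ matrix $B$ of rank $k$, we show that the completely bounded norm (cb norm) of its lower triangular part is

$$\|M_{\mathsf{count}}\bullet B\|_{\mathsf{cb}}=\frac{\ln 2}{\pi}\,\Gamma(B)\ \pm\ O\big(\|B\|_{\mathsf{cb}}\log(k\log T)\big),$$

where $\Gamma(B)$ is the cost of the best allocation of noise to the nodes of a binary tree. The case $k=1$ determines the error of the best Gaussian factorization mechanism for every weighted counter, up to $O(\log\log T)$ times its largest entry. We also determine the optimal maximum error of every weighted counter on integer streams. For fixed $0<\epsilon\le1$ and $0<\delta\le 1/10$, a tree mechanism is within a constant factor of the best $(\epsilon,\delta)$-differentially private mechanism, uniformly in $T$ and in the weights. As a by-product, we obtain the sharp leading constant in the maximal inequality for orthogonal series with arbitrary coefficients.

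## 1 Introduction

An agency that publishes a running count of infections rarely needs the same accuracy every day. A year-end figure may have to be more precise than a monthly one, and a monthly figure more precise than a daily one. The amount by which one person can change the count may also vary over time. Running averages, exponentially decaying sums and gradient sums under a learning rate schedule are further examples of counters with weights.

Without weights, counting under continual observation [DNPR10, CSS11] is well understood. Let $M_{\mathsf{count}}$ be the $T\times T$ lower triangular all-ones matrix. Given a factorization $A=LR$ of a workload matrix, the *factorization mechanism* outputs $L(Rx+z)$ for Gaussian noise $z$. Up to a factor determined by the privacy parameters, the best achievable bound on the standard deviation of all its answers is

$$\|A\|_{\mathsf{cb}}=\min_{A=LR}\|L\|_{2\to\infty}\|R\|_{1\to2}.$$

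Henzinger and Upadhyay [HU22] asked for fine-grained bounds on this quantity and studied two workloads, counting and averaging. For counting they gave an explicit factorization of cost $\frac1\pi\ln T+O(1)$, which is optimal up to the additive term. Recently, Bairaktari, Dahl and Larsen [BDL26] showed that the maximum error of counting, over all mechanisms, has order $\log^{3/2}T$. These results rely on all time steps being alike. This leads to our question:

> What is the optimal error of a private counter when the weights are arbitrary, and what becomes of the constant $1/\pi$?

We write $[T]=\{1,\dots,T\}$, $A\bullet B$ for the Schur product, $A[I,J]$ for a submatrix, $\|A\|_{\mathsf{tr}}$ for the trace norm, and $D_p$ for the diagonal matrix of a vector $p$. We put $p(I)=\sum_{t\in I}p_t$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

A *weighted counter* is a workload

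$$A=M_{\mathsf{count}}\bullet uv^\top,\qquad (Ax)_t=u_t\sum_{s\le t}v_sx_s,$$

with positive vectors $u,v$. Counting has $u=v=\mathbf 1$, and averaging has $u_t=1/t$ and $v=\mathbf 1$. Every scalar linear recurrence with positive, time-varying coefficients has this form.

A *tree* on $[T]$ is a family $\mathcal T$ of intervals obtained from $[T]$ by repeatedly splitting an interval $I$ into nonempty left and right parts $I^-,I^+$, until only singletons remain. The root and the leaves belong to $\mathcal T$. The blocks $I^+\times I^-$ and the diagonal partition the lower triangle, which is the idea behind the binary tree mechanism. For a real matrix $B$, define

$$\Gamma(B)=\min_{\mathcal T}\ \inf_{B[I,I]=L_IR_I}\ \Big(\max_t\sum_{I\ni t}\|L_I[t,:]\|_2^2\Big)^{1/2}\Big(\max_s\sum_{I\ni s}\|R_I[:,s]\|_2^2\Big)^{1/2},$$

where the sums run over nodes of $\mathcal T$. In rank one it suffices to choose one noise scale $\sigma_I>0$ per node (Lemma 1). Charging the sum of the scales instead gives a second quantity:

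$$\Gamma(uv^\top)=\inf_{\mathcal T,\sigma}\ \max_t u_t\Big(\sum_{I\ni t}\sigma_I^2\Big)^{1/2}\cdot\max_s v_s\Big(\sum_{I\ni s}\sigma_I^{-2}\Big)^{1/2},$$

$$\Lambda(u,v)=\inf_{\mathcal T,\sigma}\ \max_t u_t\sum_{I\ni t}\sigma_I\cdot\max_s v_s\Big(\sum_{I\ni s}\sigma_I^{-2}\Big)^{1/2}.$$

### 1.1 Our results

**Bounding the cb norm.** The unweighted counter has $\Gamma=\lceil\log_2T\rceil+1$, so its cb norm is asymptotically $\frac{\ln2}{\pi}\Gamma$. The same constant appears for all weights, and for all matrices of low rank.

**Theorem 1.** *Let $B\neq0$ be a real $T\times T$ matrix of rank at most $k$, and let $\mu=\|B\|_{\mathsf{cb}}$. Then*

$$\Big|\,\|M_{\mathsf{count}}\bullet B\|_{\mathsf{cb}}-\frac{\ln2}{\pi}\,\Gamma(B)\Big|=O\Big(\mu\ln k+\mu\ln\big(2+\Gamma(B)/\mu\big)\Big).$$

A balanced tree gives $\Gamma(B)\le\mu(\lceil\log_2T\rceil+1)$, which yields the bound in the abstract. The ratio of the two terms on the left tends to one whenever $\Gamma(B)/(\mu\ln 2k)\to\infty$. The term $\mu\ln k$ is necessary, since the $k\times k$ identity has cb norm $1$ and $\Gamma\ge\log_2k$.

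For a weighted counter, $\mu=\max u\cdot\max v$ can be much larger than the largest entry $m=\max_{s\le t}u_tv_s$. This happens under exponential decay, for example. We therefore cut time into *epochs*. The first starts at time $1$, and a new one starts whenever $v_s$ exceeds twice the value of $v$ at the start of the current epoch. Let $\Gamma^*(A)$ and $\Lambda^*(A)$ be the largest values of $\Gamma$ and $\Lambda$ over the restrictions of $(u,v)$ to the epochs.

**Corollary 1.** *For every weighted counter $A$ with largest entry $m$,*

$$\|A\|_{\mathsf{cb}}=\frac{\ln2}{\pi}\,\Gamma^*(A)\pm O\big(m\ln(2+\Gamma^*(A)/m)\big).$$

**Bounding the maximum error of all mechanisms.** Here a stream is a vector $x$ of nonnegative integers, fixed in advance. Two streams are neighbors if they differ by one at a single time. The *error* of a mechanism $\mathcal M$ is $\sup_x\mathbb E\|\mathcal M(x)-Ax\|_\infty$.

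**Theorem 2.** *Let $A$ be a weighted counter, $0<\epsilon\le1$ and $0<\delta\le1/10$.*

1. *There is an $(\epsilon,\delta)$-differentially private tree mechanism under continual observation whose answers are all within $O(\Lambda^*(A)\ln(1/\delta)/\epsilon)$ of the truth with probability one.*
2. *Every $(\epsilon,\delta)$-differentially private mechanism for nonnegative integer streams, even an offline one, has error $\Omega(\Lambda^*(A)/(\epsilon+\delta))$.*

**Explicit formulas.** For a weighted mean squared error, both the tree and its cost can be written down. Let $c$ be a positive unit vector. Place time $t$ at the point $\sum_{s<t}c_s^2+c_t^2/2$, and form a tree by repeatedly halving $[0,1)$. Define

$$V(\{t\})=c_t,\qquad V(I)=\Big(\sum_{t\in I}c_t^2\Big)^{1/2}+\sqrt{V(I^-)^2+V(I^+)^2},\qquad V=V([T]).$$

**Corollary 2.** *Both of the quantities*

$$\min_{M_{\mathsf{count}}=LR}\|D_cL\|_F\|R\|_{1\to2}\qquad\text{and}\qquad\sup_{\varphi}\Big\|\max_t\Big|\sum_{s\le t}c_s\varphi_s\Big|\Big\|_{L^2}$$

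*equal $\frac{\ln2}{\pi}V\pm O(\ln(2+V))$. The supremum is over real orthonormal systems on probability spaces.*

The last two examples below show that the order of the weights matters.

**Corollary 3.** *Let $A=M_{\mathsf{count}}\bullet uv^\top$ and $T\ge2$.*

1. *If $u=v$, $\max u=1$, and $\lambda$ solves $\sum_te^{-\lambda/u_t^2}=1$, then $\|A\|_{\mathsf{cb}}=\lambda/\pi\pm O(\ln(2+\lambda))$.*
2. *If $v=\mathbf 1$ and $u$ is nonincreasing, then $\Gamma^*(A)=\Theta(\max_tu_t\ln(t+1))$ and $\Lambda^*(A)=\Theta(\max_tu_t\ln^{3/2}(t+1))$.*
3. *Let $T=2^n-1$ and $v=\mathbf 1$, and let $u_t=1/\ell$ when $t$ is an odd multiple of $2^{n-\ell}$. Then $\|A\|_{\mathsf{cb}}=(1+o(1))\frac{\ln2}{\pi}\sqrt{\frac12\ln\ln T}$. With the same weights in decreasing order, $\|A\|_{\mathsf{cb}}=O(1)$.*

The proofs have two main ingredients. First, we write the trace norm as an integral of log-determinants and evaluate these with a Kalman filter. Each level of a tree accounts for one octave of the integral, which produces $\ln2/\pi$. Second, the right tree depends on the dual weights, while the worst dual weights depend on the tree. We break this circle with a fixed point argument, which is used in both theorems.

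### 1.2 Detailed Comparison with Previous Works

The asymptotics of $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$ go back at least to Mathias [Mat93]. After [HU22], the additive term was refined in [HKU25, TB26]. For this one matrix, those bounds are more precise than Theorem 1. Decaying sums with Toeplitz workloads were studied in [HUU24], and the doubling construction of [CSS11] underlies Corollary 3(2). We are not aware of an earlier sharp constant for arbitrary $u$ and $v$.

For $u=v=\mathbf 1$, Theorem 2 gives the lower bound $\Omega(\log^{3/2}T/(\epsilon+\delta))$ of [BDL26], who prove it even for binary streams. We take two ideas from their proof: telescoping the maxima of the noise over subtrees, and attacking with orthogonal measurements. Harrison and Leeman [HL26] use a telescoping potential on a four-ary tree, as we do. Both papers treat the unweighted problem, where the tree is known in advance. The reduction to data-independent noise follows [BDKT12], and bounded noise with Gaussian-like privacy was studied in [DK22].

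In analysis, $M_{\mathsf{count}}\bullet uv^\top$ is a two-weight Hardy operator. Its singular values have been estimated through partitions into intervals [EEH88], and trace class membership for the related canonical systems is characterized in [LRW24]. Lemma 3 can be read as a finite, quantitative relative of the Krein–de Branges formula for exponential type. Paszkiewicz [Pas10] characterized the coefficients for which all orthogonal series converge almost everywhere; see also Bednorz [Bed13]. That theory describes the second quantity of Corollary 2 up to constant factors, and our contribution is its leading constant. Long [Lon26] found the exact norm of triangular truncation on Schatten classes with $1<p<\infty$. We work at $p=1$ and estimate the truncation of each individual low-rank matrix.

We leave open whether the error in Corollary 1 can be reduced to $O(m)$, the exact dependence on $\delta$ in Theorem 2, and how to find the best tree efficiently.

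## 2 Concepts from operator algebra

We use the dual characterization recalled in [HU22, Section 2]:

$$\|W\|_{\mathsf{cb}}=\max_{p,q}\|D_p^{1/2}WD_q^{1/2}\|_{\mathsf{tr}},\tag{1}$$

where $p,q$ range over probability vectors. The cb norm of a rank-one matrix is its largest absolute entry. The cb norm of a direct sum is the largest cb norm of a summand.

The trace norm satisfies $\|C\|_{\mathsf{tr}}=\min_{C=LR}\|L\|_F\|R\|_F$. It does not increase when we pass to a submatrix, and $\sum_J\|C[J,J]\|_{\mathsf{tr}}\le\|C\|_{\mathsf{tr}}$ for disjoint sets $J$.

Put $F_X(y)=\ln\det(\mathbb I+y^2X^\top X)$. Since $\int_0^\infty\ln(1+y^2s^2)y^{-2}\,dy=\pi s$ for $s\ge0$,

$$\pi\|X\|_{\mathsf{tr}}=\int_0^\infty F_X(y)\,\frac{dy}{y^2}.\tag{2}$$

If $Y$ has rank at most $k$, then

$$F_{X+Y}(y)\le F_X(y)+2k\ln(1+y\|Y\|_{\mathsf{tr}}/k).\tag{3}$$

To see this, write the stacked matrix $\binom{\mathbb I}{yX}$ as $UH$, with $U$ an isometry and $H\succeq\mathbb I$. Then $\binom{\mathbb I}{y(X+Y)}=(U+W)H$, where $W=\binom{0}{yY}H^{-1}$. The $j$-th singular value of $U+W$ is at most $1+ys_j(Y)$, and concavity of the logarithm gives (3).

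Finally, we recall the alphabetic codes of Gilbert and Moore [GM59]. For a positive probability vector $w$, place time $t$ at $\sum_{s<t}w_s+w_t/2$. For a real interval $Q$, let $[Q]$ be the set of times placed in $Q$. The first and last of these are at distance at least $w([Q])/2$ if they are distinct. Hence

$$|[Q]|\ge2\quad\Longrightarrow\quad w([Q])\le2\,\mathrm{length}(Q).\tag{4}$$

The distinct nonempty sets $[Q]$, for half-open dyadic intervals $Q\subseteq[0,1)$, form a tree $\mathcal T_w$. By (4), time $t$ lies in at most $\log_2(1/w_t)+3$ of its nodes.

## 3 Proofs of the Main Results

We begin with three lemmas. For probability vectors $p,q$, we use two functions on intervals, each with an associated number $\mu$:

$$h_{p,q}(I)=\|(D_p^{1/2}BD_q^{1/2})[I,I]\|_{\mathsf{tr}},\qquad \mu=\|B\|_{\mathsf{cb}};\tag{5}$$

$$h_{p,q}(I)=\Big(\sum_{t\in I}p_tu_t\Big)^{2/3}\Big(\sum_{s\in I}q_sv_s^2\Big)^{1/3},\qquad \mu=(\max u\cdot\max v)^{2/3}.\tag{6}$$

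Both are continuous in $(p,q)$ and satisfy $h_{p,q}(I)\le\mu\max\{p(I),q(I)\}$. Both are *superadditive*: their sum over disjoint subintervals of $I$ is at most their value on $I$. For (6), this is Hölder's inequality.

**Lemma 1.** *Both functions are concave in $(p,q)$. The quantity*

$$\min_{\mathcal T}\max_{p,q}\sum_{I\in\mathcal T}h_{p,q}(I)$$

*equals $\Gamma(B)$ in case (5) and $\Lambda(u,v)^{2/3}$ in case (6). The two expressions for $\Gamma(uv^\top)$ agree.*

*Proof.* Fix $\mathcal T$. In case (5), put $\theta=\frac12$, $f_t=\sum_{I\ni t}\|L_I[t,:]\|_2^2$ and $g_s=\sum_{I\ni s}\|R_I[:,s]\|_2^2$. In case (6), put $\theta=\frac23$, $f_t=u_t\sum_{I\ni t}\sigma_I$ and $g_s=v_s^2\sum_{I\ni s}\sigma_I^{-2}$.

The pairs of vectors that dominate an attainable $(f,g)$ form a convex set. In the first case we concatenate scaled factorizations, and in the second we use convexity of $\sigma^{-2}$. The set is invariant under $(f,g)\mapsto(\lambda^{1-\theta}f,\lambda^{-\theta}g)$. The weighted AM–GM inequality and the minimax theorem therefore give

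$$\inf_{f,g}(\max f)^\theta(\max g)^{1-\theta}=\max_{p,q}\inf_{f,g}\big(\theta\langle p,f\rangle+(1-\theta)\langle q,g\rangle\big).$$

The inner infimum splits over the nodes, and node $I$ contributes $h_{p,q}(I)$. As an infimum of linear functions, this contribution is concave. For $B=uv^\top$, the same argument restricted to $L_I=\sigma_Iu$ and $R_I=v^\top/\sigma_I$ yields the same contributions. ☐

The next lemma finds one tree whose cost, for all dual weights, is controlled by a single well-balanced instance.

**Lemma 2.** *In either case there are a tree $\mathcal T$, probability vectors $p,q$, and partitions $\mathcal P_0,\mathcal P_1,\dots$ of $[T]$ into intervals with the following properties. Let $\mathcal J_d$ consist of the non-singleton parts of $\mathcal P_d$, and put $S_d=\sum_{J\in\mathcal J_d}h_{p,q}(J)$.*

1. *$\mathcal P_0$ has at most two parts, each part of $\mathcal P_d$ is a union of at most two parts of $\mathcal P_{d+1}$, and $\mathcal J_d$ is eventually empty.*
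2. *$h_{p,q}(J)\le6\mu2^{-d}$ for all $J\in\mathcal J_d$.*
3. *$\sum_{I\in\mathcal T}h_{p',q'}(I)\le\sum_dS_d+3\mu$ for all probability vectors $p',q'$.*

*Proof.* Let $h^\circ$ equal $h$ on intervals with at least two elements, and zero otherwise. It is still superadditive. Given $(p,q)$, place the times using $w_t=(p_t+q_t+1/T)/3$, and define

$$\Psi(p,q;p',q')=\sum_{d\ge0}2^d\int_{\mathbb R}h^\circ_{p',q'}([W_{x,d}])\,dx,\qquad W_{x,d}=[x,x+2^{-d}).$$

Terms with $2^d>3T$ vanish. The measure of the set of $x$ for which $[W_{x,d}]$ is a given nonempty interval depends continuously on the positions. So $\Psi$ is jointly continuous, and it is concave in $(p',q')$. Kakutani's fixed point theorem, applied to the set of maximizers, gives $(p,q)$ such that

$$\Psi(p,q;p',q')\le\Psi(p,q;p,q)\quad\text{for all }p',q'.$$

For $\omega\in[0,1)$, the grid $\omega+2^{-d}\mathbb Z$ induces a partition $\mathcal P_d$ of the times. These partitions have property 1, and property 2 follows from (4). The average of $\sum_dS_d$ over $\omega$ is $\Psi(p,q;p,q)$. Fix an $\omega$ for which the sum is at least its average.

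Take $\mathcal T=\mathcal T_w$, and fix $p',q'$. Let $H_e\le\mu$ be the sum of $h^\circ_{p',q'}([Q])$ over dyadic intervals $Q$ of length $2^{-e}$. The leaves contribute at most $\mu$, so

$$\sum_{I\in\mathcal T}h_{p',q'}(I)\le\mu+\sum_{e\ge0}H_e.$$

If $e>d$, the window $W_{x,d}$ contains such a $Q$, but not its parent, for a set of $x$ of measure $2^{-e}$. For each window these intervals $Q$ are disjoint. Superadditivity gives

$$\Psi(p,q;p',q')\ge\sum_{d\ge0}\sum_{e>d}2^{d-e}H_e=\sum_{e\ge0}(1-2^{-e})H_e\ge\sum_{e\ge0}H_e-2\mu.$$

This proves property 3. ☐

**Lemma 3.** *Let $C$ be a real square matrix of rank at most $k$, and let $X=M_{\mathsf{count}}\bullet C$. For $y>0$ and any family $\mathcal J$ of disjoint intervals,*

$$\sum_{J\in\mathcal J}\ln\big(1+y\|C[J,J]\|_{\mathsf{tr}}\big)-\frac{3k}{2}\ln\Big(1+\frac{y\|C\|_{\mathsf{tr}}}{k}\Big)\ \le\ F_X(y)\ \le\ y\|C\|_{\mathsf{tr}}.$$

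*Proof.* By scaling, assume $y=1$. Put $h=\|C\|_{\mathsf{tr}}$. The singular value decomposition gives $C[t,s]=\alpha_t^\top\beta_s$ with $\alpha_t,\beta_s\in\mathbb R^k$ and $\sum\|\alpha_t\|_2^2=\sum\|\beta_s\|_2^2=h$.

Consider the Gaussian process

$$\zeta_0\sim N(0,\kappa\mathbb I),\qquad\zeta_t=\zeta_{t-1}+\beta_tg_t,\qquad o_t=\alpha_t^\top\zeta_t+g_t',$$

where $\kappa>0$ and the $g_t,g_t'$ are independent standard Gaussians. The covariance $P_t$ of $\zeta_t$ given $o_1,\dots,o_t$ obeys the Kalman recursion

$$P_0=\kappa\mathbb I,\qquad \bar P_t=P_{t-1}+\beta_t\beta_t^\top,\qquad P_t^{-1}=\bar P_t^{-1}+\alpha_t\alpha_t^\top.$$

Define the nonnegative numbers

$$e_t=\ln(1+\alpha_t^\top\bar P_t\alpha_t)=\ln\frac{\det\bar P_t}{\det P_t},\qquad f_t=\ln(1+\beta_t^\top P_{t-1}^{-1}\beta_t)=\ln\frac{\det\bar P_t}{\det P_{t-1}}.$$

The determinant of the covariance of $o$ is the product of its successive conditional variances. If $N$ has rows $\alpha_t^\top$, this says

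$$\sum_te_t=\ln\det(\mathbb I+XX^\top+\kappa NN^\top).\tag{7}$$

*Upper bound.* For positive definite $P$, let $G(P)=\frac12\ln\det(\mathbb I+P^2)\ge0$. Its derivative in direction $\beta\beta^\top$ is $\beta^\top P(\mathbb I+P^2)^{-1}\beta\le\|\beta\|_2^2/2$. Also $G(P^{-1})=G(P)-\ln\det P$. The two steps of the recursion thus satisfy

$$G(\bar P_t)\le G(P_{t-1})+\tfrac12\|\beta_t\|_2^2,\qquad G(P_t)+e_t\le G(\bar P_t)+\tfrac12\|\alpha_t\|_2^2.$$

Summing and using (7), we get $F_X(1)\le\sum e_t\le h+G(\kappa\mathbb I)$. Now let $\kappa\to0$.

*Lower bound.* Take $\kappa=1$. By (7),

$$\sum_te_t\le F_X(1)+\ln\det(\mathbb I+N^\top N)\le F_X(1)+k\ln(1+h/k).$$

Since $P_T\preceq\mathbb I+\sum\beta_t\beta_t^\top$, we also have $\sum(f_t-e_t)=\ln\det P_T\le k\ln(1+h/k)$. Therefore

$$\sum_t(e_t+f_t)\le2F_X(1)+3k\ln(1+h/k).\tag{8}$$

Fix $J\in\mathcal J$ with first element $i$, and put $P=P_{i-1}$. The recursion gives

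$$P_{t-1}\preceq\bar P_t\preceq \exp(f_t)P_{t-1},\qquad \exp(-e_t)\bar P_t\preceq P_t\preceq\bar P_t.$$

Hence, for $t\in J$,

$$\alpha_t^\top P\alpha_t\le\exp\Big(\sum_{i\le r<t}e_r\Big)(\exp(e_t)-1),\qquad\beta_t^\top P^{-1}\beta_t\le\exp\Big(\sum_{i\le r<t}f_r\Big)(\exp(f_t)-1).$$

Both right-hand sides telescope when summed over $J$. Writing $C[t,s]=(P^{1/2}\alpha_t)^\top(P^{-1/2}\beta_s)$, we obtain

$$\|C[J,J]\|_{\mathsf{tr}}\le\sqrt{(\exp(e(J))-1)(\exp(f(J))-1)}\le\exp\Big(\frac{e(J)+f(J)}2\Big)-1.$$

So $e(J)+f(J)\ge2\ln(1+\|C[J,J]\|_{\mathsf{tr}})$. Sum over $J$ and apply (8). ☐

### 3.1 Proof of Upper Bounds

#### 3.1.1 Proof of the Upper Bound in Theorem 1

**Proposition 1.** *Let $C$ have rank at most $k$ and $\|C\|_{\mathsf{tr}}\le\mu$. Put $h(I)=\|C[I,I]\|_{\mathsf{tr}}$ and $S=\sum_{I\in\mathcal T}h(I)$, for any tree $\mathcal T$. Then*

$$\pi\|M_{\mathsf{count}}\bullet C\|_{\mathsf{tr}}\le S\ln2+\mu\big(6+\ln k+2\ln(1+S/\mu)\big).$$

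*Proof.* Let $X=M_{\mathsf{count}}\bullet C$ and $K=k(1+S/\mu)^2$. Given $y$, call a node $I$ *heavy* if $yh(I)>K$, and *light* otherwise. Ancestors of heavy nodes are heavy.

Let $Y_I$ be the block $C[I^+,I^-]$ for an internal node, and the diagonal entry for a leaf, padded with zeros. It has rank at most $k$ and trace norm at most $h(I)$. The matrix $X$ is the sum of the $Y_I$ over heavy nodes and of the diagonal blocks $X[J,J]$ over maximal light nodes. By (3) and Lemma 3,

$$F_X(y)\le\sum_{J\text{ maximal light}}yh(J)+\sum_{I\text{ heavy}}2k\ln(1+yh(I)/k).$$

We integrate against $dy/y^2$. There are three contributions.

*The root.* While the root is light, we also use $F_X(y)\le y^2\|X\|_F^2\le y^2h([T])^2$. This range contributes at most $\mu(1+\ln K)$.

*Other light nodes.* A child $J$ of $I$ is maximal light for $K/h(I)<y\le K/h(J)$. It contributes $h(J)\ln(h(I)/h(J))$, or zero if $h(J)=0$. With $h'=h(I^-)+h(I^+)\le h(I)$, the two children together contribute at most

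$$h'\ln2+h'\ln(h(I)/h')\le h'\ln2+h(I)-h'.$$

The differences telescope over the tree, so the total is at most $S\ln2+\mu$.

*Heavy nodes.* Since $\ln(1+x)\le\sqrt x$, node $I$ contributes

$$2h(I)\int_{K/k}^\infty\frac{\ln(1+x)}{x^2}\,dx\le4h(I)\sqrt{k/K}.$$

These terms sum to at most $4\mu$. The proposition follows from (2). ☐

Take a tree attaining the minimum in Lemma 1. For every $p,q$, the matrix $C=D_p^{1/2}BD_q^{1/2}$ has $S\le\Gamma(B)$. Proposition 1 and (1) give the upper bound in Theorem 1.

#### 3.1.2 Proof of the Upper Bound in Theorem 2

**Lemma 4.** *For $0<\epsilon\le1$ and $0<\delta\le1/10$, there is a random variable bounded by $O(\ln(1/\delta)/\epsilon)$ with the following property. Adding independent copies of it to the coordinates of any function of $\ell_2$-sensitivity one is $(\epsilon,\delta)$-differentially private.*

*Proof.* Let $\phi$ be the standard Gaussian density and let $R\ge3$. Put

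$$\chi(z)=\min\{1,(R-|z|)_+\},\qquad Z(\lambda)=\int\phi(z-\lambda)\chi(z)^2\,dz.$$

We have $Z(0)\ge\frac12$. Since $\chi$ is even and nonincreasing in $|z|$, we also have $Z(\lambda)\le Z(0)$. Let $\xi$ have density $\phi\chi^2/Z(0)$. Then $\mathbb Ee^{\lambda\xi}=e^{\lambda^2/2}Z(\lambda)/Z(0)\le e^{\lambda^2/2}$.

Put $\rho=\epsilon/(4\sqrt{\ln(2/\delta)})$ and let $\|\Delta\|_2\le\rho$. Let $P$ be the law of a vector of independent copies of $\xi$, and let $P'$ be its translate by $\Delta$. Let $P''$ have density $\prod_i\phi(z_i-\Delta_i)\chi(z_i)^2/Z(\Delta_i)$.

We have $\ln(P/P'')\le-\langle\Delta,z\rangle+\rho^2/2$. By the subgaussian bound, this exceeds $\epsilon$ with $P$-probability at most $\exp(-\epsilon^2/(8\rho^2))\le\delta/2$.

In coordinate $i$, the square roots of the densities of $P''$ and $P'$ are the $L^2$-normalizations of

$$f=\sqrt{\phi(z-\Delta_i)}\,\chi(z)\qquad\text{and}\qquad g=\sqrt{\phi(z-\Delta_i)}\,\chi(z-\Delta_i).$$

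Their squared distance is at most $4\|f-g\|_2^2/\|g\|_2^2\le8\Delta_i^2\Pr[|N(0,1)|\ge R-2]$. Squared Hellinger distance is subadditive over products. So for some $R=O(\sqrt{\ln(1/\delta)})$, the total variation distance between $P'$ and $P''$ is at most $\delta/6$.

Thus $P(E)\le e^\epsilon P''(E)+\delta/2\le e^\epsilon P'(E)+\delta$ for every event $E$. The variable $\xi/\rho$ is as required. ☐

Let $V_j$ be the value of $v$ at the start of epoch $j$. For $s,t$ in that epoch,

$$v_s\le2V_j,\qquad u_t\le m/V_j,\qquad V_{j+1}>2V_j.\tag{9}$$

The root alone shows that $\Lambda\ge\max u\cdot\max v$ on each epoch. Every $v_s$ from an earlier epoch is less than $V_j$, so $m\le\Lambda^*(A)$.

On each epoch, choose a tree and scales with $v_s^2\sum_{I\ni s}\sigma_I^{-2}\le1$ and $u_t\sum_{I\ni t}\sigma_I\le2\Lambda^*(A)$. We measure three kinds of sums:

- $\sum_{s\in I^-}v_sx_s$ at scale $\sigma_I$, for each internal node $I$;
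- $v_tx_t$ at scale $\sigma_{\{t\}}$, for each leaf;
- the weighted total of epoch $j$ at scale $2V_j$.

After division by the scales, the vector of measurements has $\ell_2$-sensitivity at most $\sqrt2$. We add to it $\sqrt2$ times the noise of Lemma 4.

The prefix sum at time $t$ is the sum of the earlier epoch totals, the measurements with $t\in I^+$, and the measurement at leaf $t$. All of these are available at time $t$. If $t$ is in epoch $j$, the error is at most $O(\ln(1/\delta)/\epsilon)$ times

$$u_t\Big(\sum_{I\ni t}\sigma_I+\sum_{i<j}2V_i\Big)\le2\Lambda^*(A)+2m\le4\Lambda^*(A).$$

This proves part 1 of Theorem 2.

### 3.2 Proof of Lower Bounds

#### 3.2.1 Proof of the Lower Bound in Theorem 1

**Proposition 2.** *Let $C,k,\mu,h$ be as in Proposition 1. Let $\mathcal J_0,\mathcal J_1,\dots$ each be a family of disjoint intervals, with only finitely many families nonempty. Suppose that $\sum_{J\in\mathcal J_d}h(J)^2\le6\mu^22^{-d}$ for all $d$. Put $S_d=\sum_{J\in\mathcal J_d}h(J)$ and $S=\sum_dS_d$. Then*

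$$\pi\|M_{\mathsf{count}}\bullet C\|_{\mathsf{tr}}\ge S\ln2-O\big(\mu\ln k+\mu\ln(2+S/\mu)\big).$$

*Proof.* Normalize $\mu=1$, so that $S_d\le1$, and put $X=M_{\mathsf{count}}\bullet C$. The numbers $y_d=2^d/d^2$ increase for $d\ge4$. Let $d_0=O(\ln2k)$ be the first $d\ge4$ with $y_d\ge k$.

For $d>d_0$ and $y\in[y_{d-1},y_d]$, apply Lemma 3 to $\mathcal J_d$. Since $\ln(1+x)\ge x-x^2/2$,

$$\frac{F_X(y)}{y^2}\ge\frac{S_d}{y}-3\cdot2^{-d}-\frac{3k}{2y^2}\ln(1+y/k).$$

The last term has integral at most $3$ over $[k,\infty)$. Also $\ln(y_d/y_{d-1})\ge\ln2-2/(d-1)$. By (2),

$$\pi\|X\|_{\mathsf{tr}}\ge\sum_{d>d_0}\Big(S_d\ln2-\frac{2S_d}{d-1}-\frac3{d^2}\Big)-3.$$

The omitted levels contribute at most $d_0+1$ to $S$. Splitting the sum at $d=S+2$ shows that $\sum_{d\ge2}S_d/(d-1)=O(\ln(2+S))$. ☐

Take $p,q$ and the families $\mathcal J_d$ from Lemma 2, and let $C=D_p^{1/2}BD_q^{1/2}$. Property 2 and $S_d\le\mu$ give the hypothesis of Proposition 2. Property 3 and Lemma 1 give $S\ge\Gamma(B)-3\mu$. For any constant $c$, the function $x\ln2-c\ln(2+x)$ is increasing outside a bounded interval. We may therefore replace $S$ by $\Gamma(B)$ at an additional cost of $O(\mu)$. Together with (1), this completes the proof of Theorem 1.

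#### 3.2.2 Proof of the Lower Bound in Theorem 2

We use privacy only through the following lemma.

**Lemma 5.** *Let $z,z'$ be coupled random vectors whose laws have total variation distance at most $\tau\le0.7$. Let $Y$ be a real function and $\gamma,r\ge0$. Suppose that $Y(z')-Y(z)$ always lies in $[0,\gamma]$ and has mean at least $0.95\gamma$, and that $\Pr[|Y(z)|>r]\le0.05$. Then $\gamma\le10\tau r$.*

*Proof.* By Markov's inequality, with probability at least $0.85$ we have both $|Y(z)|\le r$ and $Y(z')-Y(z)\ge\gamma/2$. If $\gamma>4r$, the event $\{Y>r\}$ separates the two laws by at least $0.8$, which is impossible.

So $\gamma\le4r$. Clip $Y$ to $[-r,3r]$. The expectation of the clipped function rises by at least $0.425\gamma$ from $z$ to $z'$, and it can rise by at most $4r\tau$. ☐

**Step 1: the noise.** Let $\mathcal M$ be private with finite error, and let $\eta$ be $100$ times that error. Draw $x$ uniformly from $\{0,\dots,N-1\}^T$ and put $z_t=(\mathcal M(x)-Ax)_t/u_t$. The event

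$$\mathcal E=\{|z_t|\le\eta/u_t\text{ for all }t\}$$

has probability at least $0.99$. Let $z^s$ be $z$ with $v_s$ added to all coordinates $t\ge s$.

Outputs on neighboring streams have total variation distance at most $1-e^{-\epsilon}(1-\delta)$. Increasing $x_s$ by one changes the law of $x$ by $1/N$. So, for large $N$, the laws of $z$ and $z^s$ are within

$$\tau=\min\{2(\epsilon+\delta),\,0.7\}$$

of each other. Lemma 5 with $Y(z)=z_t$ and $s\le t$ gives

$$m\le10\tau\eta.\tag{10}$$

Our goal is to show $\Lambda^*(A)=O(\tau\eta)$.

**Step 2: most nodes split evenly.** Restrict attention to an epoch on which $\Lambda=\Lambda^*(A)$. Apply Lemma 2 there in case (6), where $\mu\le(2m)^{2/3}$ by (9). Put $a_t=p_tu_t$ and $b_s=q_sv_s^2$, so that $h(I)=a(I)^{2/3}b(I)^{1/3}$. The sequence $S_d$ is nonincreasing, and Lemma 1 gives

$$\sum_jS_{2j}\ge\tfrac12(\Lambda^{2/3}-3\mu).$$

A *node of level $j$* is a member $I$ of $\mathcal J_{2j}$. Its children are the at most four parts of $\mathcal P_{2j+2}$ inside it. Put $c_0=2^{-24}$. Call $I$ *good* if $h(I)>0$ and it has four children, each satisfying $a(J)\ge c_0a(I)$ and $b(J)\ge c_0b(I)$. Call it *bad* otherwise.

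Give a part $I$ of $\mathcal P_{2j}$ the potential $\omega(I)=a(I)^{1/3}b(I)^{1/6}(4^{-j})^{1/2}$. By Hölder's inequality, the potentials of the children of a node sum to at most $\omega(I)$. If $I$ is bad, one child is missing or has potential at most $\omega(I)/32$. The other three have total potential at most $\sqrt{3/4}\,\omega(I)$. A bad node thus loses at least a tenth of its potential, and telescoping gives $\sum_{I\text{ bad}}\omega(I)\le10\sqrt{2\mu}$.

By property 2 of Lemma 2, $h(I)\le\sqrt{6\mu}\,\omega(I)$. So the bad nodes have total $h$-value at most $35\mu$. If $\Lambda^{2/3}\le148\mu$, then $\Lambda=O(m)$ and (10) finishes the proof. Otherwise,

$$\sum_{I\text{ good}}a(I)^{2/3}b(I)^{1/3}\ge\Lambda^{2/3}/4.\tag{11}$$

**Step 3: what accuracy implies.** Put $\Phi_J(z)=\max_{t\in J}(z_t-\eta/u_t)$. On $\mathcal E$, along the chain of parts containing $t$, this decreases from at most $0$ to at least $-2\eta/u_t$. Multiplying by $a_t$ and summing over $t$ gives

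$$\sum_I\ \sum_{J\text{ child of }I}a(J)(\Phi_I-\Phi_J)\le2\eta\qquad\text{on }\mathcal E.$$

For a good node with children $I_1,I_2,I_3,I_4$, from left to right, define

$$D_I=\Phi_{I_4}-\Phi_{I_2},\qquad\sigma_I=25\,\mathbb E\big[|D_I(z)|\mathbf 1_{\mathcal E}\big].$$

The inner sum above is at least $c_0a(I)|D_I|$. Hence

$$\sum_{I\text{ good}}a(I)\sigma_I\le50\eta/c_0,\qquad\Pr[|D_I(z)|>\sigma_I]\le0.05.\tag{12}$$

If $s\in I_1$, then $D_I(z^s)=D_I(z)$. If $s\in I_3$, then $D_I(z^s)=D_I(z)+v_s$, and Lemma 5 gives $v_s\le7\sigma_I$. In particular, $\sigma_I>0$.

**Step 4: what privacy implies.** From now on, sums over $I$ run over good nodes. Let $\kappa_I$ be $D_I/\sigma_I$ clipped to $[-8,8]$, and define

$$\psi_I=b(I)\Big(\frac{\mathbf 1_{I_3}}{b(I_3)}-\frac{\mathbf 1_{I_1}}{b(I_1)}\Big),\qquad Y_s(z)=\sum_I\frac{\psi_I(s)\kappa_I(z)}{\sigma_I},\qquad G=\sum_I\frac{b(I)}{\sigma_I^2}.$$

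Each $\psi_I$ is supported on $I$, is constant on its children, and has $b$-mean zero. These functions are therefore orthogonal in $\ell_2(b)$, with squared norms at most $2b(I)/c_0$. For every $z$, it follows that

$$\sum_sb_sY_s(z)^2\le128\,G/c_0.$$

Put $g_s=\sum_{I:\,s\in I_3}\psi_I(s)/\sigma_I^2$, so that $G=\sum_sb_sg_s$. For $s\in I_3$, the increment $\kappa_I(z^s)-\kappa_I(z)$ lies in $[0,v_s/\sigma_I]$. It equals $v_s/\sigma_I$ whenever $|D_I(z)|\le\sigma_I$. For $s\in I_1$, the increment is zero.

By (12), the difference $Y_s(z^s)-Y_s(z)$ thus lies in $[0,v_sg_s]$ and has mean at least $0.95v_sg_s$. Lemma 5, with $r=5(\mathbb EY_s(z)^2)^{1/2}$, gives $v_sg_s\le50\tau(\mathbb EY_s(z)^2)^{1/2}$. By Cauchy–Schwarz,

$$G=\sum_sq_sv_s\cdot v_sg_s\le50\tau\Big(\sum_sb_s\,\mathbb EY_s(z)^2\Big)^{1/2}\le50\tau\sqrt{128\,G/c_0}.$$

So $G=O(\tau^2)$. Finally, (11), (12) and Hölder's inequality give

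$$\frac{\Lambda^{2/3}}4\le\Big(\sum_Ia(I)\sigma_I\Big)^{2/3}G^{1/3}=O\big((\eta\tau)^{2/3}\big).$$

This completes the proof of Theorem 2.

### 3.3 Proofs of the Corollaries

*Proof of Corollary 1.* Partition $A$ into blocks by epochs. For $r\ge1$, the $r$-th block subdiagonal is a direct sum of rank-one matrices whose entries are at most $2^{1-r}m$, by (9). Removing all these blocks changes the cb norm by at most $2m$.

What remains is a direct sum of matrices covered by Theorem 1, each with $k=1$ and $\mu\le2m$. The claim follows because $\mu\ln(2+\Gamma/\mu)$ increases in both $\mu$ and $\Gamma$. ☐

*Proof of Corollary 2.* The minimax argument of Lemma 1, with the row weights fixed, identifies the first quantity as $\max_p\|D_cM_{\mathsf{count}}D_p^{1/2}\|_{\mathsf{tr}}$.

The second equals $\max_p\|D_p^{1/2}M_{\mathsf{count}}D_c\|_{\mathsf{tr}}$. Indeed, the norm of the maximal function is the supremum of

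$$\sum_{s\le t}\sqrt{p_t}\,c_s\langle g_t,\varphi_s\rangle$$

over probability vectors $p$ and disjointly supported functions $g_t$ of norm at most one. The matrix $(\langle g_t,\varphi_s\rangle)$ is a contraction. Conversely, every contraction is the top half of a $2T\times T$ isometry, so it arises in this way on a space of $2T$ points.

In both cases we truncate a rank-one matrix of trace norm one, with $h(I)=\sqrt{p(I)w(I)}$ and $w_t=c_t^2$. Induction and Cauchy–Schwarz show that $\max_p\sum_{I\in\mathcal T_w}h(I)=V$. Proposition 1 gives the upper bound.

For the lower bound, take a maximizing $p$. Let $\mathcal J_d$ consist of the sets $[Q]$ with at least two elements, for dyadic $Q$ of length $2^{-d}$. By (4), $\sum_{J\in\mathcal J_d}h(J)^2\le2^{1-d}$. Every internal node occurs in some $\mathcal J_d$, so $S\ge V-1$, and Proposition 2 applies. ☐

*Proof of Corollary 3.* Let $\nu(t)$ be the number of nodes containing $t$.

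(1) Cauchy–Schwarz and the choice $\sigma\equiv1$ give $\Gamma(uu^\top)=\min_{\mathcal T}\max_tu_t^2\nu(t)$. Kraft's inequality $\sum_t2^{-\nu(t)}\le1$ shows that this is at least $\lambda/\ln2$. The tree $\mathcal T_w$ with $w_t=e^{-\lambda/u_t^2}$ shows that it is at most $\lambda/\ln2+3$. Apply Theorem 1.

(2) There is a single epoch. Some $s\le t$ has $\nu(s)\ge1+\log_2t$, and Hölder's inequality along its path gives both lower bounds.

For the upper bounds, use the blocks $K_0=\{1\}$ and $K_j=[2^{2^{j-1}},2^{2^j})\cap[T]$. Split them off one at a time, and put a balanced tree on each. Give scale $j+1$ to the node from which $K_j$ is split off, and scale $2^{j/2}$ to the nodes within $K_j$. For $t\in K_j$, the sums of $\sigma_I^{-2}$, $\sigma_I^2$ and $\sigma_I$ are $O(1)$, $O(4^j)$ and $O(2^{3j/2})$, respectively. Moreover, $2^j=\Theta(\ln(t+1))$.

(3) Say that $t$ has level $\ell$ if $u_t=1/\ell$. There are $2^{\ell-1}$ such times. Take $\mathcal T_w$ with $w_t$ proportional to $2^{-\ell}/\ell^2$, so that $\nu(t)\le\ell+2\log_2\ell+O(1)$.

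Fix $j_0$. Give the $j$-th node on each path $\sigma^2=1/j_0$ if $j\le j_0$, and $\sigma^2=2j-1$ otherwise. Then $\sum_{I\ni s}\sigma_I^{-2}\le j_0^2+\frac12\ln n+O(1)$. The quantity $u_t^2\sum_{I\ni t}\sigma_I^2$ is at most $1$ if $\nu(t)\le j_0$. Otherwise it is at most $\nu(t)^2/\ell^2$, which is at most $1+o(1)$ uniformly as $j_0\to\infty$. Theorem 1 gives the upper bound.

For the lower bound, take $q$ uniform and $p_t=2^{1-\ell}/(\ell H_n)$, where $H_n$ is the harmonic number. For $d<n$, let $\mathcal J_d$ consist of the $2^d$ maximal intervals containing no time of level at most $d$. For each of these, the function (5) satisfies

$$h(J)^2=\frac{2^{n-d}-1}{2^n-1}\cdot\frac{2^{-d}}{H_n}\sum_{\ell=d+1}^n\ell^{-3}\le4^{-d}.$$

So Proposition 2 applies with $\mu=1$. Here $S_d=(1+o(1))/(d\sqrt{2H_n})$ as $d\to\infty$ with $d/n\to0$. Summing gives $S\ge(1-o(1))\sqrt{\frac12\ln n}$, as required.

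In decreasing order the weights are $1/\lceil\log_2(t+1)\rceil$. Part (2) and Corollary 1 then give $\|A\|_{\mathsf{cb}}=O(1)$. ☐

## References

[BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[BDL26] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[Bed13] W. Bednorz. The complete characterization of a.s. convergence of orthogonal series. *Annals of Probability*, 41, 2013.

[CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[DK22] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

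[EEH88] D. E. Edmunds, W. D. Evans, and D. J. Harris. Approximation numbers of certain Volterra integral operators. *J. London Math. Soc.*, 1988.

[GM59] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38, 1959.

[HKU25] M. Henzinger, N. P. Kalinin, and J. Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334, 2025.

[HL26] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[HU22] M. Henzinger and J. Upadhyay. Constant matters: Fine-grained complexity of differentially private continual observation using completely bounded norms. Preprint, 2022.

[HUU24] M. Henzinger, J. Upadhyay, and S. Upadhyay. A unifying framework for differentially private sums under continual observation. In *SODA*, 2024.

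[Lon26] Z. Long. Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections. arXiv:2610.10158, 2026.

[LRW24] M. Langer, J. Reiffenstein, and H. Woracek. Eigenvalue distribution of canonical systems: trace class and sparse spectrum. Preprint, 2024.

[Mat93] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14(4), 1993.

[Pas10] A. Paszkiewicz. A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures. *Inventiones Mathematicae*, 180, 2010.

[TB26] Tight bound on differentially private continual counting. arXiv:2612.44794.
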